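# Rate-Optimality and Exponential Head Complexity of Linear Attention in Learning Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2025) studied one-layer linear self-attention (LSA) that predicts the next state of a binary Markov chain from $n$ example trajectories of length $d+1$. They solved a convex relaxation of the training problem and observed that a transformer may be unable to realize its optimum. We determine how much loss this realizability gap costs in their data model. We (1) construct a single head with excess loss $O(1/n+1/d)$ and show that the relaxation cannot improve this rate; (2) prove that on long chains the gap is $\Theta(1/n)$ for every fixed number of heads; and (3) prove that, for fixed $n$, the number of heads necessary and sufficient to bring the gap below $\varepsilon$ at every chain length is $\exp(\varepsilon^{-\Theta(1)})$. The lower bounds allow arbitrary real weights.

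## 1 Introduction

Analyses of in-context learning often replace the products of attention weights by free parameters. The loss then becomes a convex quadratic, and its minimizer solves a linear system. For Gaussian linear regression nothing is lost, because one attention head realizes that minimizer [2].

Ding, Lu, Lu, Nowicki and Gao [1] applied this method to prompts in which each token is a whole Markov trajectory. There the relaxed minimizer is dense and need not come from any choice of weights. They interpret this *realizability gap* as a limitation of one-layer LSA, and report an accuracy gap that widens as $d$ grows from 1 to 10. Their theory does not estimate its size. It leaves open whether one head suffers a constant loss, whether the gap disappears on long chains, and whether a few more heads remove it.

**Our contributions.** We answer these three questions for the distribution of [1].

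▶ One head is within a constant factor of the relaxation in excess loss, for all $n$ and $d$. The limitation in [1] therefore cannot be strengthened to a separation in rate (Theorem 3.1).

▶ The constant factor cannot be removed. On long chains the gap is $\Theta(1/n)$ for any fixed number $H$ of heads, and it is at least $c/(nH)$ for large $n$ (Theorem 3.2).

▶ For fixed $n$, the largest gap over all chain lengths lies between two negative powers of $\log H$ (Theorem 4.1). Thus a number of heads independent of $d$ suffices for any target accuracy, but no polynomial number does.

**Related work.** Earlier comparisons of attention classes fall into two groups.

(1) **Regression tasks.** Optimal one-layer LSA for linear regression is described in [2, 3]. Yau et al. [4] treat multi-head linear attention as a linear model on cubic features, and realize any such model with enough heads. Their head count grows with the token dimension. Cui et al. [5] show an advantage of several softmax heads over one.

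(2) **Dependent sequences.** The closest work is [1], from which we take the data model and the relaxation. It also states an NP-hardness result for weight reconstruction, which we do not use. Cole et al. [6] prove a non-vanishing error for a class of one-layer models on linear dynamical systems. For a fixed autoregressive process, Zhou et al. [7] show that one head matches any number of heads up to $O(n^{-2})$. Our setting behaves differently from both: one head is consistent, but it loses at the leading order $1/n$.

Our proofs use several classical ideas. One is Rao–Blackwell conditioning. The $1/H$ cost of measuring a trace at rank $H$ is familiar from randomized trace estimation [8]. Logarithmic rates caused by approximating a nonsmooth function by polynomials appear in functional estimation [9, 10]. Our upper bound adapts Widman's hole-filling argument [11].

## 2 Preliminaries

### 2.1 Markov Chains

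Fix $p\in(0,1)$ and put $q=1-p$. Every chain takes values in $\{0,1\}$ and starts from $\mathrm{Bernoulli}(p)$. Its transition probabilities $\theta=(p_{01},p_{11})$ are uniform on $(0,1)^2$. Define
$$\lambda=p_{11}-p_{01},\qquad \pi=\frac{p_{01}}{1-\lambda},\qquad s=\pi(1-\pi),\qquad \gamma=1-|\lambda|.$$
These are the second eigenvalue, the stationary mean, the stationary variance and the absolute spectral gap. We write $\mathbb E_\theta$ for expectation given $\theta$. Positive constants $c,C$ depend only on $p$ and on their subscripts, unless stated otherwise.

### 2.2 Data Formalism

Given $\theta$, a prompt contains $n$ independent trajectories $z^{(1)},\dots,z^{(n)}\in\{0,1\}^{d+1}$. It also contains the first $d$ states $x$ of an independent query trajectory. The label $y$ is the next state of the query. Its conditional mean is
$$\mu=\pi+\lambda(x_d-\pi).$$
Let $f_0=\mathbb E(y-\mu)^2$ be the loss of a predictor that knows $\theta$.

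### 2.3 Model and Training Objective

Put $\mathsf G=\frac1n\sum_i z^{(i)}z^{(i)\top}$. One-layer LSA with $H$ heads outputs
$$\hat y=\sum_{k=1}^H b_k^\top \mathsf G A_kx,\qquad b_k\in\mathbb R^{d+1},\quad A_k\in\mathbb R^{(d+1)\times d}.\tag{1}$$
The model of [1] is $H=1$. Let $f_H^*$ be the infimum of the loss $f=\mathbb E(\hat y-y)^2$ over all weights.

A *readout* is a finite sum $F(x,z)=\sum_jx_jQ_j(z)$, where $Q_j(z)=z^\top M_jz$ and $M_j$ is symmetric. It predicts $\frac1n\sum_iF(x,z^{(i)})$. Let $\mathcal K_d$ be the space of readouts in $x_1,\dots,x_d$ and $z_1,\dots,z_{d+1}$. This is the enlarged parameter space of [1]. With $\tilde f^*$ its minimum loss, the realizability gap is
$$\Delta_H(n,d)=f_H^*-\tilde f^*.$$

For an $H$-head readout, every linear combination of the $M_j$ has rank at most $2H$. Conversely, taking $b_k=e_k$ realizes every readout that uses only $z_1,\dots,z_H$. In particular, $\Delta_H=0$ when $H\ge d+1$.

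Let $\|\cdot\|$ be the $L^2$ norm, and let $\bar Y$ be the average of $Y$ over $z$ with all other variables fixed. Define the Hilbert norm
$$\|Y\|_n^2=\|\bar Y\|^2+\tfrac1n\|Y-\bar Y\|^2,\qquad\text{so that}\quad \|Y\|/\sqrt n\le\|Y\|_n\le\|Y\|.$$
If $F^*_{n,d}$ is the projection of $\mu$ onto $\mathcal K_d$ in this norm, then
$$f(F)-f_0=\|F-\mu\|_n^2,\qquad f(F)-\tilde f^*=\|F-F^*_{n,d}\|_n^2.\tag{2}$$
The zero readout shows that $\Delta_H\le1$.

## 3 Rate-Optimality and Efficiency Limits of 1-Layer LSA

We first bound how much the relaxation can gain over a single head.

**Theorem 3.1 (*One head is rate-optimal*).** For all $n,d\ge1$,
$$c\Big(\frac1n+\frac1d\Big)\le\tilde f^*-f_0\le f_1^*-f_0\le C\Big(\frac1n+\frac1d\Big).$$

The proof is in Appendix B. To predict $\mu$, a head must estimate both $\lambda$ and the constant $1$, using quadratic forms that share a linear factor. Write $\tilde z_i=z_i-\pi$ and set
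$$B=z_1-\frac pq\pi+\tilde z_d,\qquad E_k=\frac{\tilde z_{1+k}}p+\frac{\tilde z_{d+k}}q\quad(k=0,1).\tag{3}$$
The start of the trajectory contributes $\lambda^k(1-s/q)$ to $\mathbb E_\theta[BE_k]$. Its end contributes approximately $\lambda^ks/q$. The unknown variance $s$ cancels, and a time average can stand in for $\pi$.

The next result shows that the factor between the two excess losses stays above one.

**Theorem 3.2 (*The gap on long chains*).** For every $H\ge1$,
$$\liminf_{n\to\infty}\ \liminf_{d\to\infty}\ n\,\Delta_H(n,d)\ge\frac cH.$$
Moreover, for all $n\ge1$,
$$\frac{c_H}n\le\liminf_{d\to\infty}\Delta_H(n,d)\le\limsup_{d\to\infty}\Delta_H(n,d)\le\frac Cn.$$

*Proof (sketch).* We identify the limit of the part of the relaxed optimum that predicts $\pi$. It uses the variance $s$ without noise. The relaxation obtains $s$ from the sample variance of a long trajectory, which is a quadratic form of high rank. A form of rank $O(H)$ estimates $s$ with mean squared error at least $c/H$. Appendix C gives the complete proof. ∎

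## 4 Closing the Gap Takes Exponentially Many Heads

Theorem 3.2 lets $n$ grow with $H$ fixed. When $n$ is fixed and $H$ grows, the gap decays much more slowly than $1/H$.

**Theorem 4.1 (*Polylogarithmic decay in the number of heads*).** For every $n\ge1$ there are exponents $0<\alpha\le\beta<\infty$, depending only on $n$ and $p$, such that for all $H\ge1$,
$$\frac{c_n}{(\log 2H)^{\beta}}\le\liminf_{d\to\infty}\Delta_H(n,d)\le\sup_{d\ge1}\Delta_H(n,d)\le\frac{C_n}{(\log 2H)^{\alpha}}.$$
Consequently, the least $H$ with $\sup_d\Delta_H(n,d)\le\varepsilon$ is $\exp(\varepsilon^{-\Theta(1)})$ as $\varepsilon\to0$.

*Proof (sketch).* The lag-$l$ sample autocovariance tends to $s\lambda^l$. On long chains the relaxation can therefore add a correction $sT(\lambda)$ to any coefficient, for an arbitrary function $T$, at no cost in variance. We show that the optimal correction has a jump in some derivative at $\lambda=0$. The cause is that the line $p_{01}=p_{11}$ passes through two corners of the parameter square.

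With $H$ heads and bounded loss, the correction is analytic and of size $O(\sqrt H)$ on a fixed disc. It is then essentially a polynomial of degree $O(\log H)$, and cannot resolve the jump.

For the upper bound, we truncate a nearly optimal readout to $K$ states plus such corrections, at cost $K^{-c}$. We then implement the corrections with $\exp(K^C)$ states. Appendix D gives the complete proof. ∎

## 5 Conclusion

For the Markov prompts of [1], the convex relaxation gives the correct rate for one-layer LSA and the wrong constant. On long chains, every fixed number of heads loses a constant factor in excess loss. Removing the difference to accuracy $\varepsilon$ takes a number of heads exponential in a power of $1/\varepsilon$.

**Limitation.** We do not show that the exponents $\alpha$ and $\beta$ agree, or that the dependence on $H$ in Theorem 3.2 is tight. The lower bounds on the gap hold for sufficiently long chains, with no explicit threshold on $d$. All results concern population optima for binary chains with independent initial states and the uniform prior.

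## References

[1] Y. Ding, S. Lu, Y. Lu, T. Nowicki, J. Gao. Optimality and NP-hardness of transformers in learning Markovian dynamical functions. NeurIPS, 2025. arXiv:2510.18638.

[2] K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.

[3] R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. JMLR, 2024.

[4] M. Yau, E. Akyürek, J. Mao, J. Tenenbaum, S. Jegelka, J. Andreas. Learning linear attention in polynomial time. arXiv:2410.10101.

[5] Y. Cui, J. Ren, P. He, J. Tang, Y. Xing. Superiority of multi-head attention in in-context linear regression. arXiv:2401.17426.

[6] F. Cole, Y. Zhao, Y. Lu, T. Zhang. In-context learning of linear dynamical systems with transformers: approximation bounds and depth-separation. NeurIPS, 2025. arXiv:2502.08136.

[7] Y. Zhou, Y. Wang, S. Goel, A. Zhang. Why and when do transformers fail to forecast time series in-context? arXiv:2510.09776, revised version.

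[8] M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Comm. Statist. Simulation Comput., 1989.

[9] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[10] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.

[11] K.-O. Widman. Hölder continuity of solutions of elliptic systems. Manuscripta Math., 1971.

[12] R. DeVore, G. Lorentz. *Constructive Approximation.* Springer, 1993.

# Appendix

Appendix A bounds the moments of readouts, and Appendix B proves Theorem 3.1. Appendix C describes the relaxed optimum on long chains and proves Theorem 3.2. Appendix D proves Theorem 4.1. It uses Lemma C.1 but not Theorem 3.2.

Throughout, $x$ and $z$ are infinite trajectories, independent given $\theta$. A tilde denotes subtraction of $\pi$. Finite vectors and matrices are padded with zeros.

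## A Moments of Readouts

**The prior.** The density of $\lambda$ on $(-1,1)$ is $\gamma$, so $\mathbb E[1/\gamma]=2$. Given $\lambda$, the variable $\pi$ is uniform on
$$I_\lambda=(\delta,1-\delta),\qquad \delta=\max\{0,-\lambda/(1-\lambda)\}.$$
Put $J=(-\frac14,\frac14)$, $\Theta=\{\lambda\in J,\ \frac13<\pi<\frac23\}$ and $\|Y\|_\Theta^2=\mathbb E[Y^2\mathbf 1_\Theta]$.

**Two-point moments.** The identities $\mathbb E_\theta[\tilde z_{i+1}\mid z_i]=\lambda\tilde z_i$ and $\tilde z_i^2=s+(1-2\pi)\tilde z_i$ give, for $i\le k$,
$$\mathbb E_\theta\tilde z_i=(p-\pi)\lambda^{i-1},\qquad \mathbb E_\theta\tilde z_i\tilde z_k=s\lambda^{k-i}+(1-2\pi)(p-\pi)\lambda^{k-1}.\tag{4}$$
They also give $|\mathbb E_\theta\tilde z_i\tilde z_k|\le|\lambda|^{k-i}$.

**Linear forms.** Let $\Sigma_\lambda=(\lambda^{|i-k|})_{i,k}$ and $\tau=\gamma/(1+|\lambda|)$. For $\lambda\ge0$ this Toeplitz matrix has symbol $\tau/(\tau^2\cos^2\frac\omega2+\sin^2\frac\omega2)$. For $\lambda<0$, sine and cosine are exchanged. Hence, if $\lambda'$ lies between $0$ and $\lambda$ and $\gamma'=1-|\lambda'|$,
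$$\tfrac\gamma2I\preceq\Sigma_\lambda\preceq\tfrac2\gamma I,\qquad \gamma\Sigma_\lambda\preceq2\gamma'\Sigma_{\lambda'}.\tag{5}$$

For a vector $u$, put $|u|^2=\|u\|_2^2+(\mathbf 1^\top u)^2$. For every $\theta$ we have $\mathbb E_\theta(u^\top x)^2\le C|u|^2/\gamma$. The density of the stationary chain with respect to the law of $x$ is $\pi/p$ or $(1-\pi)/q$, according to the first state. So for $\pi\in[\frac14,\frac34]$,
$$\operatorname{Var}_\theta(u^\top x)\asymp u^\top\Sigma_\lambda u,\qquad \mathbb E_\theta(u^\top x)^2\asymp(\mathbf 1^\top u)^2+u^\top\Sigma_\lambda u.\tag{6}$$
The same holds, with other constants, for $\pi$ in any compact subinterval of $(0,1)$.

**Time averages.** Define $\hat\pi_N(z)=\frac1N\sum_{t\le N}z_t$ and the quadratic form $S_{l,N}=\frac1N\sum_{t\le N}z_tz_{t+l}-\hat\pi_N(z)^2$. Then
$$\mathbb E_\theta(\hat\pi_N-\pi)^2\le\frac2{N\gamma},\qquad \mathbb E_\theta(S_{l,N}-s\lambda^l)^2\le\frac{C(l+1)}{N\gamma}.\tag{7}$$
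Both follow by summing correlations. For the second, the variables $Y_t=z_tz_{t+l}-\pi^2-s\lambda^l$ satisfy $|\mathbb E_\theta Y_tY_{t'}|\le|\lambda|^{t'-t-l}$ whenever $t'\ge t+l$.

**Quadratic forms.** The functions $1-\pi$, $\pi$ and $s$ are linearly independent. Therefore any function of the form
$$w=(1-\pi)w^{(0)}(\lambda)+\pi w^{(1)}(\lambda)+s\,w^{(2)}(\lambda)\quad\text{satisfies}\quad \|w\|_\Theta\asymp\sum_{i=0}^2\|w^{(i)}\|_{L^2(J)}.\tag{8}$$

**Lemma A.1 (*Means and variances of quadratic forms*).** Let $Q=z^\top Mz$ with $M$ symmetric. Put $w=\mathbb E_\theta Q$, $\sigma=\mathbf 1^\top M\mathbf 1$ and $|M|=\|M\|_F+\|M\mathbf 1\|_2$.

1. $|M|\le C\|Q-w\|_\Theta$.
2. The mean $w$ has the form (8) with polynomials $w^{(i)}$. For complex $\lambda$ with $\gamma=1-|\lambda|>0$,
$$|w^{(0)}|+|w^{(1)}-\sigma|\le C|M|/\gamma,\qquad |w^{(2)}+\sigma|\le C\sqrt{\operatorname{rank}M}\,|M|/\gamma.$$
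3. $|\sigma|\le C\|Q\|_\Theta$.
4. $\mathbb E_\theta[Q\mid z_1]=w+(z_1-p)\big[(1-\pi)w^{(0)}/p+\pi(\sigma-w^{(1)})/q\big]$.

*Proof.* Let $\partial_iY=Y|_{z_i=1}-Y|_{z_i=0}$. Fix $\theta\in\Theta$ and condition on the coordinates of one parity. The remaining coordinates are independent, with variances $v_i\ge c$. If $Y$ has degree at most two, expanding it in their orthonormal product basis shows that the conditional mean of $\sum v_i(\partial_iY)^2$, summed over these coordinates, is at most twice the conditional variance of $Y$. Adding the two parities gives
$$\sum_i\mathbb E_\theta(\partial_iY)^2\le C\operatorname{Var}_\theta Y.$$
Apply this to $Q$, and then to each $\partial_iQ=M_{ii}+2\sum_{k\ne i}M_{ik}z_k$. With $M^\circ$ the off-diagonal part of $M$, we get
$$\|M^\circ\|_F^2+\|\operatorname{diag}M+2M^\circ\mathbb E_\theta z\|_2^2\le C\operatorname{Var}_\theta Q.$$
Since $\|\mathbb E_\theta z-\pi\mathbf 1\|_2\le2$, we may replace $\mathbb E_\theta z$ by $\pi\mathbf 1$. Integrating over $\Theta$ then bounds $\operatorname{diag}M$ and $M^\circ\mathbf 1$ separately. This proves part 1.

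Define
$$L=\sum_i(M\mathbf 1)_i\lambda^{i-1},\qquad R=\sum_{i,k}M_{ik}\lambda^{\max(i,k)-1},\qquad T=\operatorname{tr}(M\Sigma_\lambda).$$
By (4),
$$w=\pi^2\sigma+(p-\pi)[2\pi L+(1-2\pi)R]+sT.$$
Thus $w^{(0)}=pR$, $w^{(1)}=\sigma-q(2L-R)$ and $w^{(2)}=T-\sigma+2L-2R$. Cauchy–Schwarz gives $|L|+|R|\le|M|/\gamma$. The operator norm of $\Sigma_\lambda$ is at most $2/\gamma$, also for complex $\lambda$. The nuclear norm of $M$ is at most $\sqrt{\operatorname{rank}M}\,\|M\|_F$. These two bounds control $T$ and prove part 2.

Part 3 follows from parts 1 and 2 and from (8). For part 4, conditioning on $z_1$ replaces $p$ by $z_1$ in the displayed formula for $w$. ∎

For a readout $F=\sum_jx_jQ_j$, we write $w_j,\sigma_j$ for the quantities attached to $Q_j$. Applying (5) and (6) conditionally on $z$ gives
$$\sum_j\|Q_j\|_\Theta^2+\Big\|\sum_jQ_j\Big\|_\Theta^2\le C\|F\|^2.\tag{9}$$

## B Proof of Rate-Optimality (Theorem 3.1)

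**Lower bound.** Let $F\in\mathcal K_d$ and let $g$ be any bounded function of $\theta$. By (6), (8) and Lemma A.1,
$$\begin{aligned}\|F-\lambda x_d-g\|_n^2&\ge c\|w_d-\lambda\|_\Theta^2+\frac cn\|Q_d-w_d\|_\Theta^2\\&\ge c\|w_d^{(0)}-\lambda\|_{L^2(J)}^2+\frac cn\|w_d^{(0)}\|_{L^2(J)}^2\ge\frac cn.\end{aligned}\tag{10}$$
Taking $g=p_{01}$ gives the term $1/n$.

Next write $\bar F-\mu=u(\theta)^\top x-p_{01}$ and $t=\mathbb E_\theta u^\top x$, so that $t^2\le d\|u\|_2^2$. On $\Theta$ we have $p_{01}\ge\frac14$, and (6) gives
$$\mathbb E_\theta(\bar F-\mu)^2\ge ct^2/d+(t-p_{01})^2\ge c/d.$$

**Upper bound.** For $d\le2$, use the zero readout. For $d\ge3$, take $B,E_0,E_1$ from (3). For every $k\ge0$,
$$\mathbb E_\theta\Big[\Big(z_1-\frac pq\pi\Big)\tilde z_{1+k}\Big]=\lambda^k\Big[p(1-\pi)-\frac pq\pi(p-\pi)\Big]=p\lambda^k\Big(1-\frac sq\Big).$$
Together with (4), this gives $\mathbb E_\theta[BE_k]=\lambda^k+O(|\lambda|^{d-2})$ for $k=0,1$. The function
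$$Y=B\,\big(E_0\pi+E_1(x_d-\pi)\big)$$
is bounded and satisfies $\bar Y=\mu+O(|\lambda|^{d-2})$. Hence $\|Y-\mu\|_n^2\le C/n+C/d^2$.

Replace $\pi$ by $\hat\pi_d(z)$ inside $B,E_0,E_1$, and by $\hat\pi_d(x)$ in its two other occurrences. The result has the form $(b^\top z)(z^\top Ax)$, so it is a one-head readout. All factors are bounded, so by (7) its squared distance from $Y$ is at most $C/d$. ∎

## C Proofs for Long Chains

### C.1 The Limit of the Relaxed Optimum

Let $\mathcal U$ be the $L^2$-closure of all readouts. Let $U_n$ be the $\|\cdot\|_n$-projection of $\pi$ onto $\mathcal U$.

To describe the end of a long query, let $\xi_0,\xi_1,\dots$ be a stationary chain, independent of $z$ given $\theta$. Let $\mathcal W_0$ consist of the finite sums $W=\sum_k\tilde\xi_kQ_k(z)$ with quadratic forms $Q_k$, and let $\mathcal W$ be its closure. Let $W_n$ be the $\|\cdot\|_n$-projection of $\nu=\lambda\tilde\xi_0$ onto $\mathcal W$. For $W\in\mathcal W_0$ and large $d$, put
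$$W^{[d]}=\sum_k\big(x_{d-k}-\hat\pi_d(x)\big)Q_k\in\mathcal K_d.$$

**Lemma C.1 (*Decoupling*).** Fix $n$. For every readout $U$ and every $W\in\mathcal W_0$,
$$\limsup_{d\to\infty}\|F^*_{n,d}-U-W^{[d]}\|_n\le\|U-U_n\|_n+\|W-W_n\|_n.$$
Moreover, $W_n\ne\nu$.

*Proof.* Write $F^*_{n,d}=U_{n,d}+V_d$, where the two terms are the projections of $\pi$ and of $\lambda\tilde x_d$ onto $\mathcal K_d$. The spaces $\mathcal K_d$ increase, so $U_{n,d}\to U_n$. We claim that
$$\|V_d-\lambda\tilde x_d\|_n\to\|W_n-\nu\|_n.\tag{11}$$

By (4), (7) and dominated convergence, $\|W^{[d]}-\lambda\tilde x_d\|_n\to\|W-\nu\|_n$ for each $W\in\mathcal W_0$. This proves the upper bound in (11).

For the lower bound, write $V_d=\sum_jx_jQ_j$ and set $V'_d=\sum_{k<d}\tilde\xi_kQ_{d-k}$. The stationary covariance is invariant under reversal of indices. The stationary law is at most $1/\min(p,q)$ times the law of $x$. Hence $\|V'_d\|\le C\|V_d\|\le C\sqrt n$. Pass to a subsequence that attains the lower limit in (11) and on which $V'_d$ converges weakly to some $V'\in\mathcal W$.

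Consider a finite sum $\psi=\sum_k\tilde\xi_k\chi_k(\theta,z)$, where the $\chi_k$ are bounded and supported on $|\lambda|\le r$ for some $r<1$. Put $\psi_d=\sum_k\tilde x_{d-k}\chi_k$. By (4),
$$\mathbb E_\theta[x_j\tilde x_l]=s\lambda^{|j-l|}+O(|\lambda|^{l-1}).$$
By (9) and Lemma A.1, $|Q_j|\le(d+1)\|M_j\|_F\le C_nd$. Therefore $\|\psi_d\|_n\to\|\psi\|_n$, and
$$\langle V_d-\lambda\tilde x_d,\psi_d\rangle_n-\langle V'_d-\nu,\psi\rangle_n=O_{n,\psi}(d^2r^d).$$
Cauchy–Schwarz now gives $\langle V'-\nu,\psi\rangle_n\le\|\psi\|_n\liminf_d\|V_d-\lambda\tilde x_d\|_n$. Such functions $\psi$ approximate $V'-\nu$, and $\|V'-\nu\|_n\ge\|W_n-\nu\|_n$. This proves (11).

Pythagoras' theorem in $\mathcal K_d$ and in $\mathcal W$ then yields $\|W^{[d]}-V_d\|_n\to\|W-W_n\|_n$, and the stated inequality follows. Finally, (10) with $g=-\lambda\pi$ shows that the limit in (11) is positive. ∎

### C.2 The Gap for a Fixed Number of Heads (Theorem 3.2)

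Call $U\in\mathcal U$ *unbiased* if $\bar U=\pi$. An example is $\pi z_1/p=\lim_N\hat\pi_N(x)z_1^2/p$.

**Convergence of $U_n$.** Put
$$e_n=n\|U_n-\pi\|_n^2=\min_{U\in\mathcal U}\big\{\|U-\pi\|^2+(n-1)\|\bar U-\pi\|^2\big\}.$$
The sequence $e_n$ is nondecreasing, and it is at most $\|U-\pi\|^2$ for every unbiased $U$. For $n'>n$,
$$\|U_{n'}-U_n\|^2\le n\|U_{n'}-U_n\|_n^2=n\|U_{n'}-\pi\|_n^2-e_n\le e_{n'}-e_n.$$
So $U_n$ converges in $L^2$. Its limit $U_\infty$ is unbiased and minimizes $\|U-\pi\|$ among unbiased elements.

**Identifying the limit.** Let $\mathcal L$ be the $L^2$-closure of the linear forms $u^\top x$. It contains $\pi$, and Appendix A gives $\|u^\top x\|\asymp|u|$. For $\ell\in\mathcal L$, define
$$U^\ell=\pi z_1/p-\ell\,\pi(z_1-p).$$
The factor $\pi(z_1-p)$ is the limit in probability of the bounded quadratic forms $z_1\hat\pi_N(z)-\frac pN\sum_{t\le N}z_t^2$. So $U^\ell\in\mathcal U$, and it is unbiased.

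Now let $U$ be any unbiased element, and let $F_m\to U$ be readouts. We suppress $m$ in their coefficients. By (9) and Lemma A.1(3), $\sum_j\sigma_jx_j$ converges to some $\ell_U\in\mathcal L$.

Write $\bar F_m-\hat\pi_m(x)=u(\theta)^\top x$, which tends to zero. By (6), $\int|u(\theta)|^2\to0$ on each closed $(\lambda,\pi)$-rectangle inside the parameter domain. Since $u$ is quadratic in $\pi$, the same holds for its values at $\pi=0$ and $\pi=1$. Therefore $\sum_jx_jw_j^{(i)}\to\pi$ in $L^2$ on that rectangle, for $i=0,1$.

Countably many rectangles cover the domain, so Lemma A.1(4) gives
$$\mathbb E[U\mid\theta,x,z_1]=\pi+(z_1-p)\Big[\frac{(1-\pi)\pi}p+\frac{\pi(\ell_U-\pi)}q\Big]=U^\ell,\qquad \ell=\frac\pi{pq}-\frac{\ell_U}q.$$
Conditional expectation is an orthogonal projection that fixes $\pi$. Minimality thus forces $U_\infty=U^\ell$ for some $\ell\in\mathcal L$. We have
$$\|U^\ell-\pi\|^2=pq\,\mathbb E[\pi^2(1/p-\ell)^2].$$
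This is smaller at $\ell=\pi$ than at $\ell=0$, so the minimizing $\ell$ is nonzero.

**The rank obstruction.** The functionals $u\mapsto u_j$ and $u\mapsto\mathbf 1^\top u$ extend continuously to $\mathcal L$ and separate its points. Choose one of them, $\Lambda$, with $t=\Lambda\ell\ne0$. This choice depends only on $p$.

Applied to the query coefficients of a readout $F$, it gives a quadratic form $\Lambda F$, equal to $Q_j$ or $\sum_jQ_j$. By (9), $\|\Lambda F\|_\Theta\le C\|F\|$, so this map extends to $\mathcal U$. Since $\Lambda W^{[d]}\to0$ for each $W\in\mathcal W_0$, Lemma C.1 gives $\Lambda F^*_{n,d}\to\Lambda U_n$. Also,
$$\Lambda U_\infty=\big[(\Lambda\pi)z_1^2/p-t\pi z_1+tp\pi^2\big]+tps,$$
where $\Lambda\pi\in\{0,1\}$. The bracket is a limit of forms of rank at most two, obtained by substituting $\hat\pi_N(z)$ for $\pi$ in its last two terms.

Let $Q$ have rank at most $2H+2$ and mean $w$, and put $\eta=\|Q-tps\|_\Theta$. Both $\|Q-w\|_\Theta$ and $\|w-tps\|_\Theta$ are at most $\eta$. By (8) and Lemma A.1, respectively,
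$$\|w^{(1)}+w^{(2)}-tp\|_{L^2(J)}\le C\eta,\qquad \sup_J|w^{(1)}+w^{(2)}|\le C\sqrt H\,\eta.$$
Hence $\eta\ge c/\sqrt H$. It follows that every $H$-head readout has $\|\Lambda F-\Lambda U_\infty\|_\Theta\ge c/\sqrt H$, and so
$$\sqrt n\,\|F-F^*_{n,d}\|_n\ge\frac c{\sqrt H}-C\|\Lambda F^*_{n,d}-\Lambda U_\infty\|_\Theta.$$
Let $d\to\infty$ and then $n\to\infty$. By (2), this proves the first assertion.

That assertion gives the bound $c_H/n$ for all but finitely many $n$. For the remaining $n$, Appendix D.1 shows that $\liminf_d\Delta_H>0$. The upper bound follows from Theorem 3.1. ∎

## D Proofs for Head Complexity (Theorem 4.1)

In this section, constants may depend on $n$ and $p$, but not on $d$ or $H$.

### D.1 Lower Bound

**The optimal correction is not smooth.** For $W\in\mathcal W$, put $h_W(\theta)=\mathbb E_\theta[W\tilde\xi_0]/s$. Cauchy–Schwarz gives $\mathbb E[sh_W^2]\le\|W\|^2$.

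If $W=\sum_k\tilde\xi_kQ_k\in\mathcal W_0$, then $h_W=\sum_k\lambda^kw_k$, and (5) gives $\sum_k\|Q_k\|_\Theta^2\le C\|W\|^2$. By Lemma A.1, $h_W$ has the form (8), with
$$|h_W^{(0)}|+|h_W^{(1)}|\le C\gamma^{-2}\|W\|$$
on the complex unit disc. Passing to the limit, $h=h_{W_n}$ also has the form (8) almost everywhere. Its components $h^{(0)}$ and $h^{(1)}$ are analytic on the disc.

Put $g=\frac12(h^{(0)}+h^{(1)})-\lambda$, so that
$$h-\lambda=g+(\pi-\tfrac12)(h^{(1)}-h^{(0)})+sh^{(2)}.$$
By (7), $\tilde\xi_0s\lambda^l\in\mathcal W$ for every $l\ge0$. Orthogonality of $W_n-\nu$ to these functions gives $\mathbb E[s^2(h-\lambda)\lambda^l]=0$. Hence $\mathbb E[s^2(h-\lambda)\mid\lambda]=0$. The interval $I_\lambda$ is symmetric about $\frac12$, so
$$h^{(2)}=-\kappa g,\qquad \kappa(\lambda)=\frac{\int_{I_\lambda}s^2\,d\pi}{\int_{I_\lambda}s^3\,d\pi}.\tag{12}$$

The function $g$ is not identically zero. Otherwise (12) would make $h-\lambda$ odd in $\pi-\frac12$. We would then have
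$$\|W_n-\nu\|_n^2=-\langle W_n-\nu,\nu\rangle_n=-\mathbb E[s\lambda(h-\lambda)]=0,$$
contrary to Lemma C.1.

For $\lambda\ge0$ we have $\kappa=\frac{1/30}{1/140}=\frac{14}3$. For $\lambda<0$, $\kappa$ is a rational function with expansion
$$\kappa=\frac{\frac1{30}-\frac23\delta^3+O(\delta^4)}{\frac1{140}+O(\delta^4)}=\frac{14}3+\frac{280}3\lambda^3+O(\lambda^4).$$
So there are $\rho\in(0,\frac14]$ and two distinct functions $g_+,g_-$, analytic on a neighborhood of $|\lambda|\le2\rho$, such that $h^{(2)}=g_+$ on $(0,\rho)$ and $h^{(2)}=g_-$ on $(-\rho,0)$. Fix $r$ with $D^rg_+(0)\ne D^rg_-(0)$, where $D$ denotes differentiation.

**The correction available to $H$ heads.** For $F\in\mathcal K_d$, put $h_F=\sum_j\lambda^{d-j}w_j$. By (9), $\|h_F\|_\Theta\le C\|F\|$. For a fixed readout $U$ and a fixed $W\in\mathcal W_0$, we have $h_U\to0$ and $h_{W^{[d]}}\to h_W$ uniformly on $\Theta$ as $d\to\infty$. Lemma C.1 therefore gives $\|h_{F^*_{n,d}}-h\|_\Theta\to0$.

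Take $\eta\in(0,2]$ with $\eta^2>\liminf_d\Delta_H$. For infinitely many $d$, some $H$-head readout satisfies $\|F-F^*_{n,d}\|_n\le\eta$, and hence $\|F\|\le3\sqrt n$. Choose such a $d$ large enough, and put $\phi=h_F^{(2)}$. By (8), (9) and Lemma A.1,
$$\|\phi-h^{(2)}\|_{L^2(J)}\le C\eta,\qquad \sup_{|\lambda|\le1/2}|\phi(\lambda)|\le C\sqrt H.$$

**Polynomial approximation.** Let $P_\pm$ be the Taylor polynomials at $0$ of $\phi-g_\pm$, of degree $K\ge r$. By Cauchy's estimate, the remainders on $[-\rho,\rho]$ are at most $C\sqrt H\,2^{-K}$.

On an interval of length $\rho$, every polynomial $P$ of degree at most $K$ obeys the Markov and Nikolskii inequalities [12]:
$$\|DP\|_\infty\le\frac{2K^2}\rho\|P\|_\infty,\qquad \|P\|_\infty\le\frac{K+1}{\sqrt\rho}\|P\|_{L^2}.$$
Apply them to $P_+$ on $[0,\rho]$ and to $P_-$ on $[-\rho,0]$. This gives
$$0<|D^rg_+(0)-D^rg_-(0)|\le CK^{2r+1}\big(\eta+\sqrt H\,2^{-K}\big).$$
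Choose $K=\lceil C'\log2H\rceil$ with $C'$ large enough to absorb the second term. Then $\eta\ge c(\log2H)^{-2r-1}$, which proves the lower bound with $\beta=4r+2$. ∎

### D.2 Upper Bound

Fix $d$. Let $\mathcal K$ be the closure of the readouts that use $x_1,\dots,x_d$ and any finite number of states of $z$. Put $e=\inf_{F\in\mathcal K}\|F-\mu\|_n^2\le\tilde f^*-f_0$.

For each $K\in\{4,16,64,\dots\}$, we will find a readout that uses only the first $\exp(K^C)$ states of $z$ and satisfies $\|F-\mu\|_n^2\le e+CK^{-c}$. This suffices. If $H\ge\exp(K^C)$, then either $d+1\le H$ and the gap is zero, or this readout is an admissible $H$-head model. Taking the largest such $K$ proves the bound, and $\Delta_H\le1$ covers small $H$.

Call a function *$k$-truncated* if it has the form
$$Y=\sum_{j\le d}x_j\big[q_j(z_1,\dots,z_k,\pi)+sT_j(\lambda)\big],$$
where the $q_j$ are quadratic forms with constant coefficients and the $T_j$ are bounded and measurable. By (7) and the density of polynomials, these functions lie in $\mathcal K$.

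Write $\mathsf N_\lambda(Y)=\mathbb E[Y^2\mid\lambda]$. Let $\mathsf R_\lambda(Y)$ be $\|Y-\mu\|_n^2$ computed conditionally on $\lambda$. Then $1+\mathsf N_\lambda\asymp1+\mathsf R_\lambda$.

For fixed $\lambda$, a moment $\mathbb E_\theta[z_{i_1}\cdots z_{i_m}]$ is a polynomial in $\pi$ of degree at most $m$. So for each function $Y$ below, $\mathbb E_\theta Y^2$ is a nonnegative polynomial in $\pi$ of bounded degree. By equivalence of norms on such polynomials, $\mathsf N_\lambda(Y)$ is comparable both to its maximum on $I_\lambda$ and to its mean on the middle half of $I_\lambda$. On that middle half, $\pi\in[\frac14,\frac34]$ and all transition probabilities are at least $\gamma/4$.

**Step 1: truncation.** Let $F\in\mathcal K$ be a readout, and put $F_k=\mathbb E[F\mid\theta,x,z_1,\dots,z_k]$. Expand $z=\pi\mathbf 1+\tilde z$ and apply (4) to the chain started at $z_{k+1}$. This gives
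$$F_{k+1}=Y_k+\tilde z_{k+1}G_k,$$
where $Y_k$ is $k$-truncated and $G_k$ depends only on $\theta,x,z_1,\dots,z_k$. The forms in $Y_k$ are $q_j=Q_j(z_1,\dots,z_k,\pi,\pi,\dots)$. Consequently,
$$F_k-Y_k=\lambda\tilde z_kG_k,\qquad F_{k+1}-F_k=(\tilde z_{k+1}-\lambda\tilde z_k)G_k.$$
On the middle half of $I_\lambda$, the innovation $\tilde z_{k+1}-\lambda\tilde z_k$ has conditional variance at least $\gamma/8$. Orthogonality of martingale increments gives $\sum_k\mathbb E_\theta G_k^2\le8\mathbb E_\theta F^2/\gamma$ there. Hence
$$\frac1K\sum_{k=1}^K\mathsf N_\lambda(F_k-Y_k)\le\frac C{K\gamma}\mathsf N_\lambda(F).$$

Define
$$m(d\lambda)=(1+\mathsf N_\lambda(F))\,\gamma\,d\lambda,\qquad D_K=\int_{\gamma\ge1/K}(K\gamma)^{-1/2}\,dm.$$
Note that $D_K\ge cK^{-2}$. Conditioning preserves $\bar F$ and reduces variance, so $\mathsf R_\lambda(F_k)\le\mathsf R_\lambda(F)$. By Cauchy–Schwarz and averaging over $k$, some $k\le K$ satisfies
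$$\int_{\gamma\ge1/K}\big(\mathsf R_\lambda(Y_k)-\mathsf R_\lambda(F)\big)_+\,\gamma\,d\lambda\le CD_K.\tag{13}$$
For $\gamma\ge1/K$, replace the vector $T(\lambda)$ in $Y_k$ by the minimizer $T^*(\lambda)$ of $\mathsf R_\lambda$. Step 4 checks that it is unique, bounded and Lipschitz. The resulting function $Y^*$ still satisfies (13).

**Step 2: slowly mixing chains.** We have $m(1/K\le\gamma\le2/K)\le\sqrt2D_K$. Together with (13), this yields points $\lambda_-<0<\lambda_+$ in that range with $\mathsf N_{\lambda_\pm}(Y^*)\le CK^2D_K$. Define $Y$ by keeping $T^*$ on $[\lambda_-,\lambda_+]$ and extending it by its endpoint values.

Take $\lambda$ beyond $\lambda_\pm$, and $\pi$ in the middle half of $I_\lambda\subseteq I_{\lambda_\pm}$. Then $Y$ is the same function of $(x,z,\pi)$ at $\lambda$ and at $\lambda_\pm$. In moving from $\lambda_\pm$ to $\lambda$, two transition probabilities decrease. The other two start above $\frac14$ and grow by at most $2/K$. So the probability of each path $z_1,\dots,z_k$ grows by at most a constant factor. By (5) and (6), second moments of linear forms in $x$ grow by at most a factor $C/(K\gamma)$. Therefore
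$$\mathsf N_\lambda(Y)\le\frac C{K\gamma}\mathsf N_{\lambda_\pm}(Y^*)\le\frac{CKD_K}\gamma.$$
Integrating against $\gamma\,d\lambda$ outside $[\lambda_-,\lambda_+]$ costs at most $CD_K$. With (13), we obtain
$$\|Y-\mu\|_n^2\le\|F-\mu\|_n^2-\int_{\gamma<1/K}\mathsf R_\lambda(F)\,\gamma\,d\lambda+CD_K.\tag{14}$$

**Step 3: hole filling.** Fix a power of four $K_0$, and choose the readout $F$ with $\|F-\mu\|_n^2\le e+K_0^{-2}$. The measure $m$ then has bounded total mass. For $K=4,16,\dots,K_0$, the left side of (14) is at least $e$. This forces $m(\gamma<1/K)\le CD_K$.

Put
$$\Phi_K=\int\min\{1,(K\gamma)^{-1/2}\}\,dm=m(\gamma<1/K)+D_K.$$
Then $\Phi_K\le CD_K$, and so $\Phi_{4K}\le\Phi_K-D_K/2\le(1-c)\Phi_K$. Iterating gives $D_{K_0}\le CK_0^{-c}$. From now on $K=K_0$, and (14) gives $\|Y-\mu\|_n^2\le e+CK^{-c}$.

**Step 4: regularity of the correction.** Write
$$Y=Y^\circ+s\,T(\lambda)^\top x,\qquad Y^\circ=\sum_a(u_a^\top x)\psi_a.$$
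Here $\psi_a$ runs over the $O(K^2)$ monomials $\pi^2$, $\pi\tilde z_i$ and $\tilde z_i\tilde z_l$ with $i,l\le k$. Up to factors of two, the entries of $u_a$ are $\sigma_j$, $(M_j\mathbf 1)_i$ or $(M_j)_{il}$. Lemma A.1 and (9) give $|u_a|\le C\|F\|\le C$.

In the Hilbert space $(\mathbb R^d,|\cdot|)$, the minimizer solves $\mathsf A(\lambda)T^*=\mathsf b(\lambda)$, where
$$\langle u,\mathsf Av\rangle=\mathbb E[s^2(u^\top x)(v^\top x)\mid\lambda],\qquad \langle u,\mathsf b\rangle=\mathbb E[s(u^\top x)(\mu-Y^\circ)\mid\lambda].$$
On $\gamma\ge1/K$, (5) and (6) give $\mathsf A\succeq(c/K)I$.

For $|u|,|v|\le1$, apply Lemma A.1(2) to $\frac12(uv^\top+vu^\top)$, and then use Cauchy's estimate. This shows that $\mathbb E_\theta[(u^\top x)(v^\top x)]$ is bounded and Lipschitz in $(\lambda,\pi)$ on this range, with constants $CK^2$. By (4), the same holds for $\mathbb E_\theta[u^\top x]$ and $\mathbb E_\theta\psi_a$. The endpoints of $I_\lambda$ are Lipschitz. Thus $\mathsf A$, $\mathsf b$ and $T^*=\mathsf A^{-1}\mathsf b$ are bounded and Lipschitz with constants $K^C$. So is the extension $T$ on $[-1,1]$.

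**Step 5: implementation.** The Bernstein polynomial of degree $L$ approximates a Lipschitz function on $[-1,1]$ within its Lipschitz constant divided by $\sqrt L$. So for some $L\le K^C$, a polynomial $\sum_{l\le L}t_l\lambda^l$ is uniformly within $1/K$ of $T$ in the norm $|\cdot|$. Expanding the Bernstein basis gives $|t_l|\le2^LK^C$. Since $\mathbb E_\theta(u^\top x)^2\le C|u|^2/\gamma$ and $\mathbb E[1/\gamma]=2$, substituting this polynomial changes $Y$ by $O(1/K)$ in $L^2$.

Finally, replace $\pi$ by $\hat\pi_N(z)$ in each $\psi_a$, and replace $s\lambda^l$ by $S_{l,N}$. Each replacement error is bounded. By (7), its second moment given $\theta$ is therefore at most $C\sqrt{L/(N\gamma)}$. After multiplication by its coefficient $u^\top x$, its squared $L^2$ norm is at most
$$C|u|^2\sqrt{L/N}\;\mathbb E[\gamma^{-3/2}]\le C|u|^2\sqrt{L/N}.$$
Choosing $N=\lceil\exp(K^{C'})\rceil$ with $C'$ large makes the total error $O(1/K)$. The result is a readout in $x_1,\dots,x_d$ and $z_1,\dots,z_{N+L}$ whose excess loss is at most $e+CK^{-c}$, as required. ∎
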